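# Inverse Optimal Control from Sensor Readings at Arbitrary Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many sensor readings are needed to learn the objective of a nonlinear optimal control system when the observer cannot choose the reading times. The system is analytic, has $n$ states, and is driven to an equilibrium by minimizing an infinite-horizon weighted sum of $r$ features. We assume that the weights can move the closed-loop poles independently, and that the recovery matrix of Jin, Kulić, Mou and Hirche attains its maximal rank on one segment of one trajectory. With one input, the sensor may be any analytic scalar output whose linearized transfer function is nonzero. With several inputs, it may be almost any polynomial perturbation of a given scalar output. For almost every weight vector and initial state, noise-free readings at *any* $r+n-1$ times determine the weights locally, and fewer readings do not. Two more readings, at any sufficiently late consecutive times, give uniqueness in a prescribed compact set. If the poles are positive and distinct, any $r+n$ sufficiently late readings give uniqueness in a prescribed compact set of nondegenerate candidates. We also treat asynchronous sensors, unknown horizons near the equilibrium, and scattered trajectory fragments.

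## 1 Introduction

Inverse optimal control (IOC) seeks the objective function for which an observed behavior is optimal (Kalman 1964; Ng and Russell 2000). It is used to teach robots by demonstration (Englert et al. 2017) and to study human movement (Mombaur et al. 2010).

The objective is usually written as a weighted sum of $r$ known features. Jin et al. (2021) showed that the weights can be learned from a segment of a trajectory, provided that a *recovery matrix* built from the segment has rank $r+n-1$. Their motivations include limited sensing, sensor failures and occlusions. Their segment, however, must contain every state and input at consecutive time steps, which these same difficulties tend to prevent. A real observer sees a few outputs, at times it does not control. This article asks how many such readings are needed, and whether it matters when they are taken.

### 1.1 Related Work

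Direct IOC methods solve the optimality conditions for the weights (Keshavarz et al. 2011; Englert et al. 2017). Their guarantees are rank conditions on recorded states and inputs (Molloy et al. 2018; Jin et al. 2021; Islam et al. 2024). More precise identifiability results exist for linear quadratic regulators (LQR) (Zhang et al. 2019; Jin, Li and Fridovich-Keil 2026). Nested methods can fit a few sampled outputs (Jin et al. 2023), but do not say which samples determine the objective.

A second line of work concerns general nonlinear systems. A small number of samples suffices when the output function or the experiments are *generic* (Aeyels 1981; Takens 1981; Sauer et al. 1991; Sontag 2002; Barański et al. 2020). Petrica and Popescu (2024) obtain local identifiability for suitably chosen real sampling times. Sontag (2026) shows that one generic experiment completes a prescribed set of experiments, assuming that the prescribed set has an invertible Jacobian. Here the times are prescribed integers, and this invertibility is what must be proved.

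Irregular sampling is well understood for *linear* systems, where it amounts to counting zeros of a finite exponential sum (Wang et al. 2011; Krauss et al. 2022). A nonlinear output contains infinitely many exponentials, so that count does not apply. We reduce to it by passing to initial terms, as in the theory of Gröbner bases (Eisenbud 1995). Our result for positive poles also adapts the method of Bautin (1952) and Roussarie (1998) for counting limit cycles.

### 1.2 Contributions

Under Assumptions 1–3 below, and for almost every weight vector and initial state, we prove the following.

1) For every analytic scalar sensor, the rank of a set of readings depends only on their number (Theorem 1).

2) For the sensors of Theorem 2, $r+n-1$ readings at arbitrary times leave finitely many candidates in each compact set. For a scalar sensor this number is optimal. Readings at two late consecutive times remove the candidates with wrong weights (Theorem 3).

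3) For such a scalar sensor and distinct positive poles, any $r+n$ late readings determine the weights within a compact set of nondegenerate candidates. Each corrupted reading can be corrected by two more readings (Theorem 4).

Theorems 5 and 6 treat unknown horizons and scattered fragments. All results concern exact data. We do not bound the conditioning, or how late the late readings must be.

Section 2 formulates the problem. Section 3 studies the sensitivity matrix, and Section 4 applies it to IOC. Section 5 gives examples, and Section 6 concludes.

### Notation

$A'$ is the transpose of $A$, and $\operatorname{col}$ stacks vectors. For $z,\mu\in\mathbb C^n$ and a multi-index $\alpha$, we write $\mu^\alpha=\prod_j\mu_j^{\alpha_j}$ and $z\mu^k=(z_j\mu_j^k)_j$. The $j$th unit multi-index is $e_j$. "Almost every" and "null" refer to Lebesgue measure. We repeatedly use that a nonzero analytic function on a connected open set has a null zero set.

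## 2 Problem Formulation

Consider the dynamics and cost
$$x_{k+1}=f(x_k,u_k),\qquad \sum_{k=0}^\infty\omega'\phi(x_k,u_k),\tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The map $f$ and the feature vector $\phi\in\mathbb R^r$ are known and real analytic. To remove the scale ambiguity, $\omega$ ranges over a connected open subset $\Omega$ of the hyperplane $\sum_i\omega_i=1$.

**Assumption 1.**

(i) $f(0,0)=0$, and the linearization $(A,B)$ there is controllable. The features and their first derivatives vanish at the origin, where $\omega'\phi$ has a positive definite Hessian for each $\omega\in\Omega$.

(ii) For a connected open neighborhood $X$ of $0$, the optimal cost-to-go $V_\omega(x)$ and feedback $\pi_\omega(x)$ are analytic on $\Omega\times X$, with $\pi_\omega(0)=0$. The closed loop $g_\omega(x)=f(x,\pi_\omega(x))$ maps $X$ into $X$, and its trajectories converge to $0$.

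Optimality may be local. Part (ii) then follows from (i) for small $\Omega$ and $X$, by the implicit function theorem for the optimality conditions in $\ell^2$. The matrix $A_c(\omega)=Dg_\omega(0)$ is the closed loop of the LQR approximation. Its eigenvalues $\mu_1,\dots,\mu_n$ lie in the open unit disc and are called the *poles*.

**Assumption 2.** The map from $\omega$ to the $n$ coefficients of the characteristic polynomial of $A_c(\omega)$ has rank $n$ at some point of $\Omega$.

This requires $r\ge n+1$. The unknown is
$$\theta=(\omega,x_0)\in\Theta=\Omega\times X,\qquad \dim\Theta=N:=r+n-1 .$$
Put $G(\theta)=(\omega,g_\omega(x_0))$ and $\xi_k(\theta)=(x_k,u_k)$. With the costates $\lambda_k=\nabla V_\omega(x_k)$, the trajectory satisfies
$$\lambda_k=\frac{\partial\phi'}{\partial x_k}\omega+\frac{\partial f'}{\partial x_k}\lambda_{k+1},\qquad 0=\frac{\partial\phi'}{\partial u_k}\omega+\frac{\partial f'}{\partial u_k}\lambda_{k+1}.\tag{2}$$

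We recall the recovery matrix. Replace $\omega$ in (2) by any $w\in\mathbb R^r$, and run the first equation backward from $\lambda_{t+l+1}=\lambda$. Stack the residuals of the second equation for $t\le k<t+l$. The result has the form $H_1(t,l)w+H_2(t,l)\lambda$, and $H=[H_1\ \ H_2]$ is the recovery matrix of the segment $\xi_{t:t+l}$. Its kernel contains the true weights and costate. The segment therefore determines $\omega$ whenever
$$\operatorname{rank}H(t,l)=r+n-1\tag{3}$$
(Jin et al. 2021, Theorem 1).

**Assumption 3.** Condition (3) holds for at least one choice of $\theta$, $t$ and $l$.

The observer has a known analytic *sensor* $h=(h_1,\dots,h_p)$. After subtracting a constant, $h(0)=0$. A *reading* is a number $y_{i,k}(\theta)=h_i(\xi_k(\theta))$, and the *record* is the sequence $y_k=h(\xi_k)$, $k\ge0$. A *pattern* $S=(S_1,\dots,S_p)$ gives the finite set of times at which each channel is read. The vector of these readings is $Y_S(\theta)$. Our goal is to decide which patterns determine $\omega$.

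## 3 The Sensitivity Matrix

This section defines the sensitivity matrix, shows that its rank does not depend on the reading times, and relates it to the recovery matrix.

### 3.1 Definition of the Sensitivity Matrix

**Definition 1.** The *sensitivity matrix* of a pattern is $J_S=\partial Y_S/\partial\theta$. Its rows are the differentials $dy_{i,k}$ with $k\in S_i$. Define $d_1,\dots,d_p$ by letting $d_1+\dots+d_i$ be the largest rank, over $\Theta$, of the family $\{dy_{j,k}:j\le i,\ k\ge0\}$. Put $d=d_1+\dots+d_p$. A pattern is *minimal* if $|S_i|=d_i$ for every $i$.

Thus $d\le N$ counts the parameters on which the infinite record depends. Minimality restricts only the number of readings per channel.

### 3.2 Properties of the Sensitivity Matrix

Let $\Gamma$ be a multiplicative subgroup of $\mathbb C\setminus\{0\}$. A *$\Gamma$-sequence of order $\ell$* is a solution, for $k\ge0$, of a monic linear recurrence of order $\ell$ with constant coefficients and characteristic roots in $\Gamma$. Call $\Gamma$ *alias-free* if, for every $\ell$, a nonzero $\Gamma$-sequence of order $\ell$ has at most $\ell-1$ zeros.

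**Lemma 1 (Alias-Free Property).** The group of positive reals is alias-free. So is any group generated by numbers that are algebraically independent over $\mathbb Q$. Under Assumptions 1 and 2, for any countable subfield $\mathbb F\subset\mathbb C$, the poles are algebraically independent over $\mathbb F$ for almost every $\omega$.

*Proof.* See Appendix A. ∎

The next lemma transfers this linear property to nonlinear systems. Let $\mathcal O$ be the ring of convergent complex power series in $z=(z_1,\dots,z_a)$, and let $\mathbb K$ be its field of fractions.

**Lemma 2 (Time Independence Property).** Let $g\in\mathcal O^a$ satisfy $g(0)=0$, with $Dg(0)$ diagonalizable, and let $M\in\mathcal O^{b\times b}$. Suppose that the eigenvalues of $Dg(0)$ and $M(0)$ lie in an alias-free group $\Gamma$. Let the rows $c_{i,k}\in\mathcal O^{1\times b}$ satisfy
$$c_{i,k+1}=(c_{i,k}\circ g)\,M,\qquad 1\le i\le p,\quad k\ge0 .\tag{4}$$
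Let $\ell_1+\dots+\ell_i$ be the rank over $\mathbb K$ of $\{c_{j,k}:j\le i,\ k\ge0\}$. Then, for any sets $S_i$ of $\ell_i$ times, the rows $c_{i,k}$ with $k\in S_i$ form a basis of the span of all the rows.

*Proof.* See Appendix B. ∎

**Theorem 1.** Let Assumption 1 hold. Suppose that Assumption 2 holds, or that some weight in $\Omega$ has distinct positive poles. For almost every $\theta$, the following hold for all patterns at once.

(a) If $S$ is minimal, then $\operatorname{rank}J_S(\theta)=d$, and near $\theta$ the entire record is a function of $Y_S$.

(b) If $S$ has fewer than $d$ readings, the record is not a function of $Y_S$ on any neighborhood of $\theta$.

*Proof.* By Lemma 1, a set of weights of positive measure has distinct poles lying in an alias-free group. By Fubini's theorem, we can choose such an $\omega$ at which the ranks in Definition 1 are attained for some $x$. Since $X$ is connected, these are also the ranks over $\mathbb K$ of the germs $c_{i,k}=dy_{i,k}(\omega,\cdot)$ at $x=0$.

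Differentiating $y_{i,k+1}=y_{i,k}\circ G$ gives (4) with $g=g_\omega$ and $M=DG(\omega,\cdot)$. Since the equilibrium does not depend on the weights, $M(0)=\operatorname{diag}(I,A_c)$. By Lemma 2, for every minimal $S$, some $d\times d$ minor of $J_S$ is not identically zero. There are countably many patterns, so all these minors are nonzero at almost every $\theta$.

Near such a point, complete $Y_S$ to coordinates on a box. Every $dy_{i,k}$ lies in the row span of $J_S$, because $d$ is the largest possible rank. No reading depends on the remaining coordinates, which proves (a).

For (b), at almost every $\theta$ each $J_S$ has locally constant rank. If this rank is less than $d$, the level set of $Y_S$ has a tangent vector that some $dy_{i,k}$ does not annihilate. ∎

*Remark.* The sensor and the dynamics in Theorem 1 are fixed, not generic. For a scalar sensor, one invertible sensitivity matrix, at one $\theta$ and one pattern, certifies every pattern of $N$ readings at almost every $\theta$. Some condition on the poles is necessary (Section 5.3).

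### 3.3 Relationship with the Recovery Matrix

Call $\omega$ *nonresonant* if its poles are nonzero and distinct, and $\mu_j\ne\mu^\alpha$ whenever $|\alpha|\ge2$.

**Lemma 3 (Modal Expansion Property).** Let Assumption 1 hold.

(a) The nonresonant weights form an open set. On a complex neighborhood of any $\theta$ with nonresonant weight, and for all $k$ beyond some $k_0$,
$$\xi_k(\theta)=\Xi_\omega\big(z(\theta)\,\mu(\omega)^k\big).\tag{5}$$
Here $z$, $\mu$ and $\Xi$ are holomorphic, $\Xi_\omega(0)=0$, and the Taylor series of $\Xi_\omega$ converges absolutely and uniformly in (5). The state component of $\Xi_\omega$ is locally invertible and conjugates $w\mapsto\mu w$ to $g_\omega$.

(b) Under Assumption 2, there is a set $\Theta_1$ of full measure on which the poles are algebraically independent, $\omega\mapsto\mu$ has rank $n$, every $DG^k$ is invertible, and every amplitude $z_j$ is nonzero.

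(c) Let $\nu_j\to0$ be distinct and nonzero. If $\sum_ja_j\nu_j^k$ converges absolutely to $0$ for all large $k$, then every $a_j=0$.

*Proof.* See Appendix C. ∎

**Definition 2.** A sensor is *informative* if there is a set $\Theta_0$ of full measure with the following property. Whenever $\theta,\tilde\theta\in\Theta_0$ have the same $y_k$ for all large $k$, they have the same weights, and the same $x_k$ for all large $k$.

Write $[C\ \ D]=Dh(0)$. The sensor is *left invertible* if
$$\mathcal R(\zeta)=\begin{bmatrix}\zeta I-A&-B\\ C&D\end{bmatrix}$$
has full column rank for some $\zeta$, and hence for all but finitely many. When $m=1$, this says only that the linearized transfer function is nonzero.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Under Assumption 3, every left invertible sensor is informative.

(b) Under Assumption 3, for any analytic scalar function $h_0$, the sensor $h_0+q$ is informative for almost every polynomial $q$ of degree at most $2N+1$.

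(c) Every informative sensor has $d=N$.

*Proof.* Under Assumption 3, some $N\times N$ minor of $H(0,l)$ is a nonzero analytic function of $\theta$. So is its composition with each $G^t$, by Lemma 3(b). Thus (3) holds for almost every $\theta$ and all $t$. For such $\theta$,
$$\xi_k(\tilde\theta)=\xi_k(\theta)\text{ for all large }k\quad\Longrightarrow\quad\tilde\omega=\omega .\tag{6}$$

(a) Let $\mathbb F$ be the field generated by the values of $\zeta$ at which $\mathcal R$ loses rank. Let $\Theta_0$ consist of the points of $\Theta_1$ that satisfy (6) and have poles algebraically independent over $\mathbb F$. On $\Theta_0$, the matrix $\mathcal R(\mu^\alpha)$ is injective for every nonzero $\alpha\in\mathbb Z^n$.

In particular, $\mathcal R(\mu_j)$ is injective, so each $\mu_j^k$ occurs in the expansion of the record with a nonzero coefficient. The poles are exactly the rates that occur and are not products of two or more rates that occur. By Lemma 3(c), two points of $\Theta_0$ whose records eventually agree have the same poles.

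Write their trajectories as $\Xi(\mu^k)$ and $\tilde\Xi(\mu^k)$, absorbing the amplitudes into the series. Both series satisfy $\Xi^x(\mu w)=f(\Xi(w))$, where $\Xi^x$ is the state component. Lemma 3(c) also gives $h\circ\Xi=h\circ\tilde\Xi$. If $vw^\alpha$ were a nonzero term of least degree in $\Xi-\tilde\Xi$, these identities would give $\mathcal R(\mu^\alpha)v=0$. Hence $\Xi=\tilde\Xi$, and (6) applies.

(b) We use the dimension count of Sauer et al. (1991). Let $\mathcal P$ be the space of polynomials in question, and fix a set $T$ of $N+1$ times. Consider the triples $(\theta,\tilde\theta,q)$ whose readings agree on $T$, and for which the functionals
$$q\mapsto q(\xi_k)-q(\tilde\xi_k),\qquad k\in T,$$
are independent on $\mathcal P$. These triples form a manifold of dimension $N+\dim\mathcal P-1$, so their projection to the pairs $(\theta,q)$ is null. By Fubini's theorem, for almost every $q$, almost every $\theta$ belongs to no such triple for any $T$.

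Take such a $\theta\in\Theta_1$ satisfying (6). Suppose that $\tilde\theta$ eventually has the same record, but that $\tilde\xi_k\ne\xi_k$ infinitely often. Both trajectories tend to $0$, and $\xi_k\ne0$. We can therefore choose late times $k_1<\dots<k_{N+1}$ such that $\xi_{k_i}$ differs from $\tilde\xi_{k_i}$, and from both points at every later chosen time. A polynomial of degree at most $2N+1$ can equal $1$ at $\xi_{k_i}$ and vanish at those other points. The functionals are thus independent, a contradiction. Now (6) applies.

(c) Suppose that $d<N$. By Theorem 1(a), the record is constant on the slices of a coordinate box, which have dimension $N-d$. By Fubini's theorem, some slice contains uncountably many points of $\Theta_0\cap\Theta_1$. Fix one of them, $\theta$. Each of the others solves $G^k\tilde\theta=G^k\theta$ for some $k$. Solutions in $\Theta_1$ are isolated, so there are only countably many, a contradiction. ∎

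## 4 IOC from Incomplete Readings

We now use the sensitivity matrix to determine the weights, first locally and then uniquely.

### 4.1 IOC using Readings at Arbitrary Times

Call $\tilde\theta$ a *candidate* if $Y_S(\tilde\theta)=Y_S(\theta)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the sensor be informative. The following hold for almost every $\theta$.

(a) Every minimal pattern $S$ has $r+n-1$ readings, and $J_S(\theta)$ is invertible. Each compact set $\mathcal K\subset\Theta$ contains finitely many candidates.

(b) For each such $S$ and $\mathcal K$ there is a time $k_1$ with the following property. If a candidate in $\mathcal K$ also reproduces $y_k$ and $y_{k+1}$ for some $k\ge k_1$, then $\tilde\omega=\omega$.

(c) If $p=1$, every pattern with fewer than $r+n-1$ readings is consistent with a continuum of weights.

*Proof.* (a) The first assertion follows from Theorems 1 and 2(c). Let $\mathcal N$ be the union of the critical set of $Y_S$ and the complement of $\Theta_0\cap\Theta_1$. This set is null. Since $Y_S$ maps between spaces of equal dimension, $Y_S(\mathcal N)$ is null. Since $Y_S$ is almost everywhere a local diffeomorphism, $Y_S^{-1}(Y_S(\mathcal N))$ is null too. Thus, for almost every $\theta$ and every minimal $S$,
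$$\text{every candidate lies in }\Theta_0\cap\Theta_1\text{ and has invertible }J_S.\tag{7}$$
The candidates therefore form a closed discrete set.

(b) The pairs of noncritical points with equal $Y_S$ are covered by countably many graphs $\tilde\theta=\psi(\theta)$, where each $\psi$ is an analytic local diffeomorphism on a ball. Discard the null set of $\theta$ at which some $y_{i,k}\circ\psi-y_{i,k}$ vanishes without vanishing identically.

Suppose that a candidate $\psi(\theta)$ reproduces $y_k$ and $y_{k+1}$ for all $k$ in an infinite set $T$. These equalities then hold identically. Fix a channel. On a complex ball around $\theta$, Lemma 3(a) gives
$$\sum_\alpha a_\alpha\mu^{\alpha k}=\sum_\alpha\tilde a_\alpha\tilde\mu^{\alpha k},\qquad k\in T\cup(T+1),\quad k\ge k_0,\tag{8}$$
with holomorphic coefficients and poles. Both $\mu$ and $\tilde\mu$ have rank $n$, and a nonconstant holomorphic function has modulus one only on a null set. So at almost every point of the complex ball, the numbers $|\mu^\alpha|$ are pairwise distinct, and so are the numbers $|\tilde\mu^\alpha|$.

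Fix such a point, and suppose that the two series do not agree term by term. Let $\rho$ be the largest modulus at which they differ. The terms of that modulus are $a\nu^k$ and $\tilde a\tilde\nu^k$, where an absent term is given coefficient zero and the other term's rate. By (8),
$$a\nu^k-\tilde a\tilde\nu^k=o(\rho^k)\quad\text{along }T\cup(T+1).$$
Hence $|a|=|\tilde a|\ne0$. Subtracting $\tilde\nu$ times the relation at $k$ from the relation at $k+1$ gives $a\nu^k(\nu-\tilde\nu)=o(\rho^k)$. Thus $\nu=\tilde\nu$, and then $a=\tilde a$, a contradiction.

Therefore (8) holds for all $k\ge k_0$ at almost every point of the ball, and by continuity at $\theta$. By (7) and Definition 2, $\tilde\omega=\omega$. Each of the finitely many candidates in $\mathcal K$ with wrong weights thus reproduces only finitely many consecutive pairs.

(c) The proof of Theorem 1 allows any analytic functions on $\Theta$ as channels. List the $r-1$ coordinates of $\omega$ first and the sensor last. It follows that any $n$ readings have independent differentials modulo $d\omega$. If the rows of $J_S$ span $d\omega$, then $|S|>n$, and the rows span all $N$ dimensions. Hence they do not span $d\omega$ when $|S|<N$. At almost every $\theta$ the rank of $J_S$ is locally constant, so $\omega$ varies along the level set of $Y_S$. ∎

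*Remark.* Part (a) also makes the weights a locally Lipschitz function of the readings. The channels need not be read at the same times.

### 4.2 IOC for Overdamped Systems

When the closed loop does not oscillate, uniqueness needs no consecutive readings.

**Assumption 4.** The sensor is scalar. The poles are real, positive and distinct for every $\omega\in\Omega$, and the linearized closed loop is observable for at least one $\omega$.

The observability condition is automatic for the scalar sensors in Theorem 2(a), and for almost every sensor in Theorem 2(b). Let $\Omega_+$ be the set of nonresonant weights with observable linearized closed loop. Call $\theta$ *nondegenerate* if $\omega\in\Omega_+$ and every $z_j(\theta)\ne0$. Under Assumptions 1, 2 and 4, the nondegenerate points form an open set $\Theta_+$ of full measure.

**Lemma 4 (Crossing Property).** Let Assumptions 1, 2 and 4 hold. For almost every $\theta$ and every compact $\mathcal K\subset\Theta_+$, there is a time $t_0$ with the following property. For each $\tilde\theta\in\mathcal K$, the equality $y_k(\tilde\theta)=y_k(\theta)$ holds either for all $k\ge t_0$ or for at most $N$ such $k$.

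*Proof.* See Appendix D. ∎

**Theorem 4.** Let Assumptions 1, 2 and 4 hold, and let the sensor be informative. For almost every $\theta$ and every compact $\mathcal K\subset\Theta_+$, there is a time $t_0$ such that the following hold.

(a) Any $\tilde\theta\in\mathcal K$ that reproduces $r+n$ readings taken at times $\ge t_0$ has $\tilde\omega=\omega$.

(b) Suppose that $r+n+2e$ such readings are reported, of which at most $e$ are arbitrarily corrupted. Any $\tilde\theta\in\mathcal K$ that reproduces all but at most $e$ of the reported values has $\tilde\omega=\omega$.

*Proof.* In (a), Lemma 4 shows that the records agree for all $k\ge t_0$. Then $\tilde\theta$ is a candidate for some minimal pattern, so it lies in $\Theta_0$ by (7). Definition 2 gives $\tilde\omega=\omega$. In (b), $\tilde\theta$ reproduces at least $r+n$ uncorrupted readings. ∎

*Remark.* The same $t_0$ serves every pattern, however long or uneven its gaps. By Theorem 3(c), the count $r+n$ exceeds the least possible number by at most one.

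### 4.3 IOC with an Unknown Horizon

Jin et al. (2021) do not assume that the horizon or the terminal condition is known. In that setting the trajectory is only known to satisfy the dynamics and (2), and $\lambda_0$ is a further unknown.

**Theorem 5.** Let Assumptions 1–3 hold, and let the sensor be left invertible. For almost every $\omega$, there are integers $\hat d_1,\dots,\hat d_p$ with sum $r+2n-1$ and the following property. For any pattern with $|S_i|=\hat d_i$, the Jacobian of the readings with respect to $(\omega,x_0,\lambda_0)$ is invertible for almost every $(x_0,\lambda_0)$ in a neighborhood of the origin. The neighborhood may depend on $\omega$ and $S$.

*Proof.* Fix a weight for which almost every $(\omega,x_0)$ satisfies Theorem 3(a) and lies in the set $\Theta_0$ from the proof of Theorem 2(a). Let $P=\nabla^2V_\omega(0)$, let $R$ be the input block of the cost Hessian, and put $\eta=\lambda-\nabla V_\omega(x)$. By the Riccati equation, (2) linearizes to
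$$\eta_k=A_c'\eta_{k+1},\qquad u_k=D\pi_\omega(0)x_k-(R+B'PB)^{-1}B'\eta_{k+1}.$$
Since $A_c$ is invertible, the implicit function theorem makes $(u_k,x_{k+1},\lambda_{k+1})$ an analytic function of $(\omega,x_k,\lambda_k)$ near the origin. The resulting map on $(x,\lambda)$ has eigenvalues $\mu_j^{\pm1}$. Lemma 2 applies as in Theorem 1, and it remains to show that the total rank is $N+n$.

It suffices to check this on the invariant manifold $\eta=0$, at a small $x_0$ satisfying Theorem 3(a). Let $v_k=(\delta\omega,\delta x_k,\delta\lambda_k)$ be a variation that changes no reading. If $\delta\eta_0=0$, then $v_0=0$ by that theorem. Otherwise $\delta\eta_k$ is unbounded, since it evolves by invertible matrices that tend to $(A_c')^{-1}$.

In that case, choose times $k_j\to\infty$ with $|v_{k_j}|=\max_{k\le k_j}|v_k|$. Along a subsequence, $v_{k_j+k}/|v_{k_j}|$ converges for every $k\in\mathbb Z$. The limit is a nonzero solution of the system linearized at the origin. It has $\delta\omega=0$ and zero output, and it is bounded for $k\le0$. Hence there is an unobservable eigenvector with an eigenvalue $\mu_i^{-1}$. Its state and input components vanish because $\mathcal R(\mu_i^{-1})$ is injective. Its costate is then an eigenvector of $A'$ annihilated by $B'$, which contradicts controllability. ∎

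### 4.4 IOC using Scattered Fragments

Computing the weights from scalar readings means solving nonlinear equations. If short fragments of the full trajectory are visible, linear algebra suffices. Let $\kappa\le n$ be the controllability index of $(A,B)$. For distinct times $t_1,\dots,t_{r-1}$, define
$$\mathcal H=\begin{bmatrix}H_1(t_1,\kappa+1)&H_2(t_1,\kappa+1)&&\\ \vdots&&\ddots&\\ H_1(t_{r-1},\kappa+1)&&&H_2(t_{r-1},\kappa+1)\end{bmatrix}.$$
This matrix can be formed from the fragments without knowing their times.

**Theorem 6.** Let Assumption 1 hold, with $A$ invertible. Let $\omega$ have distinct poles that are positive or algebraically independent, and suppose that (3) holds on one segment generated by $\omega$. Then, for almost every $x_0$ and every choice of $t_1,\dots,t_{r-1}$, the kernel of $\mathcal H$ is a line, and its first $r$ coordinates are proportional to $\omega$.

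*Proof.* At the origin, $H_2(t,l)$ has block rows $B'(A')^j$ for $1\le j\le l$. It is therefore injective near the origin for $l=\kappa$ and $l=\kappa+1$. Define the analytic germ
$$E(x_0)=\big(I-H_2(H_2'H_2)^{-1}H_2'\big)H_1,\qquad H_i=H_i(0,\kappa+1).$$
For small $x_0$, we have $E(x_t)w=0$ exactly when $w$ admits costates on the fragment starting at $t$.

Suppose that this holds for all $t$. Consecutive fragments overlap in a segment of length $\kappa$, where the costates are unique. The costates thus join into one solution of (2). By analyticity, (3) holds with $t=0$ for almost every $x_0$, and then $w$ is a multiple of $\omega$. So the rows of all the matrices $E\circ g_\omega^t$ have rank $r-1$ over $\mathbb K$.

Apply Lemma 2 with $M=I$ and one channel for each row of $E$. Every $\ell_i$ is at most $r-1$, so we may take $S_i\subset\{t_1,\dots,t_{r-1}\}$. Hence $\ker\mathcal H$ is a line for some small $x_0$. By analyticity, its dimension is at most one for almost every $x_0$. It always contains the true weights and costates, and there are countably many choices of times. ∎

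*Remark.* Under Assumptions 2 and 3, the hypotheses on $\omega$ hold almost everywhere. They also allow zero entries, that is, irrelevant features. When $m=1$, each fragment adds $n+1$ equations and $n$ unknowns, so fewer than $r-1$ fragments cannot give a one-dimensional kernel.

## 5 Examples

### 5.1 A Linear Plant with Nonquadratic Features

Take the plant of Jin et al. (2021), with any number $r\ge3$ of features:
$$A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\3\end{bmatrix},\quad \phi=\operatorname{col}\{x_1^2,x_2^2,u^2,u^3,\dots,u^{r-1}\}.$$
Let $\Omega$ be a small neighborhood of $(0.1,0.3,0.6,0,\dots,0)$, and let $X$ be small. The numbers $\rho_j=\mu_j+\mu_j^{-1}$ are the roots of
$$\omega_1(5+2\rho)+9\omega_2(2+\rho)+\omega_3(4-\rho^2).\tag{9}$$
The three polynomials in (9) form a basis of the quadratics, so Assumption 2 holds.

To check Assumption 3, take a quadratic cost with algebraically independent poles, and excite both modes. For a trial cost $L=w'\phi$, eliminating the costates from (2) gives
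$$L_{u}(\xi_{k-2})-L_u(\xi_k)+L_{x_1}(\xi_{k-1})+2L_{x_1}(\xi_k)+3L_{x_2}(\xi_{k-1})+3L_{x_2}(\xi_k)=0 .$$
For $j\ge3$, the coefficient of $\mu_1^{(j-1)k}$ forces the weight of $u^j$ to vanish. The coefficients of $\mu_1^k$ and $\mu_2^k$ say that (9), formed with $w$, has the roots $\rho_1,\rho_2$. Thus $w$ is a multiple of $\omega$, and (3) holds for large $l$.

The sensor $h=x_1$ has transfer function $(\zeta+2)/(\zeta^2-1)$. For almost every $\theta$, any $r+1$ readings of $x_1$ therefore determine the weights locally, although $x_2$ and $u$ are never seen.

### 5.2 An Overdamped System

Let $x_{k+1}=x_k+u_k$, $\phi=\operatorname{col}\{u^2,x^2,\dots,x^r\}$ and $h=x$, with $\Omega$ near a positive definite quadratic cost. The pole satisfies $\mu+\mu^{-1}=2+\omega_2/\omega_1$, so it lies in $(0,1)$. Assumption 3 is checked as above. Theorem 4 applies with any $r+1$ late positions.

### 5.3 Necessity of the Restrictions

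Let $x_{k+1}=(x_{2,k},u_k)$, with features $x_1^2+x_2^2$ and $(u-x_1)^2$, and sensor $x_1$. The optimal feedback is $u=a(\omega)x_1$, and the poles are $\pm\sqrt a$. Here $d=3$, but readings at even times have rank at most $2$. So Theorem 1 needs a condition on the poles.

Next let $x_{k+1}=u_k$, with features $x^2+u^2$ and $xu$, weights satisfying $|\omega_2|<\omega_1$, and sensor $x$. Then $y_k=x_0\mu^k$, and reversing the sign of $\omega_2/\omega_1$ reverses the sign of $\mu$. The hypotheses of Theorem 3 hold, yet no number of readings at even times gives uniqueness. Uniqueness thus needs a restriction on the times, as in Theorem 3(b), or on the poles, as in Theorem 4.

## 6 Conclusions

This article studied IOC when the observer has few sensors and no control over the reading times. For analytic regulators whose weights move the poles independently, one instance of the recovery matrix rank condition certifies almost every trajectory. For the sensors of Theorem 2, $r+n-1$ readings then identify the weights locally, whenever they are taken. A few late readings give uniqueness on compact sets.

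Two questions remain open. We have not characterized the informative sensors that have fewer channels than the system has inputs. We also have not quantified the effect of noise, which does depend on the reading times.

## References

Aeyels D (1981) Generic observability of differentiable systems. *SIAM Journal on Control and Optimization* 19: 595–603.

Arnold VI (1988) *Geometrical Methods in the Theory of Ordinary Differential Equations*. 2nd ed. Springer.

Barański K, Gutman Y and Śpiewak A (2020) A probabilistic Takens theorem. *Nonlinearity* 33: 4940–4966.

Bautin NN (1952) On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type. *Matematicheskii Sbornik* 30: 181–196.

Eisenbud D (1995) *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Englert P, Vien NA and Toussaint M (2017) Inverse KKT: Learning cost functions of manipulation tasks from demonstrations. *International Journal of Robotics Research* 36: 1474–1488.

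Islam A, Herrmann G and Carrasco J (2024) Solvability of the inverse optimal control problem based on the minimum principle. arXiv:2403.09375.

Jin W, Kulić D, Mou S and Hirche S (2021) Inverse optimal control from incomplete trajectory observations. *International Journal of Robotics Research* 40: 848–865. arXiv:1803.07696.

Jin W, Murphey TD, Kulić D, Ezer N and Mou S (2023) Learning from sparse demonstrations. *IEEE Transactions on Robotics* 39: 645–664.

Jin Z, Li J and Fridovich-Keil D (2026) Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053.

Kalman RE (1964) When is a linear control system optimal? *Journal of Basic Engineering* 86: 51–60.

Keshavarz A, Wang Y and Boyd S (2011) Imputing a convex objective function. In: *IEEE International Symposium on Intelligent Control*.

Krauss I, Lopez VG and Müller MA (2022) Sample-based observability of linear discrete-time systems. In: *IEEE Conference on Decision and Control*.

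Molloy TL, Ford JJ and Perez T (2018) Finite-horizon inverse optimal control for discrete-time nonlinear systems. *Automatica* 87: 442–446.

Mombaur K, Truong A and Laumond JP (2010) From human to humanoid locomotion: An inverse optimal control approach. *Autonomous Robots* 28: 369–383.

Ng AY and Russell S (2000) Algorithms for inverse reinforcement learning. In: *International Conference on Machine Learning*.

Petrica M and Popescu I (2024) Generic local identifiability for ODE inverse problems from discrete observations. arXiv:2408.14616.

Pólya G (1922) On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society* 24: 312–324.

Roussarie R (1998) *Bifurcations of Planar Vector Fields and Hilbert's Sixteenth Problem*. Birkhäuser.

Sauer T, Yorke JA and Casdagli M (1991) Embedology. *Journal of Statistical Physics* 65: 579–616.

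Sontag ED (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12: 553–583.

Sontag ED (2026) When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474.

Takens F (1981) Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898: 366–381.

Wang LY, Li C, Yin GG, Guo L and Xu CZ (2011) State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Transactions on Automatic Control* 56: 2639–2654.

Zhang H, Umenberger J and Hu X (2019) Inverse optimal control for discrete-time finite-horizon linear quadratic regulators. *Automatica* 110: 108593.

## Appendix A: Proof of Lemma 1

The solutions of a recurrence of order $\ell$ with positive roots are spanned by $\ell$ functions $k^j\nu^k$, with $j$ less than the multiplicity of $\nu$. By induction with Rolle's theorem, a nonzero real combination has at most $\ell-1$ real zeros. Taking real and imaginary parts covers complex combinations.

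Now let the roots be distinct monomials $\mu^\alpha$, $\alpha\in\mathbb Z^n$, with multiplicities. The determinant of the functions $k^j\mu^{\alpha k}$ at $\ell$ distinct times is a Laurent polynomial in $\mu$ with integer coefficients. By the first paragraph, it is nonzero when the $\mu_j$ are distinct primes. It is therefore nonzero at algebraically independent numbers.

Under Assumption 2, the coefficients of the characteristic polynomial fill an open subset of $\mathbb R^n$. No nonzero polynomial over $\mathbb F$ vanishes on them identically, and there are countably many such polynomials. So the coefficients are algebraically independent over $\mathbb F$ for almost every $\omega$. The $n$ roots generate a field of the same transcendence degree, and are independent too. ∎

## Appendix B: Proof of Lemma 2

After a linear change of $z$, assume that $Dg(0)=\operatorname{diag}(\mu_1,\dots,\mu_a)$. Composition with $g$ is an automorphism $\tau$ of $\mathbb K$. Let $\sigma$ be the left shift of sequences.

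Fix $i$, and put $\ell=\ell_i$, which we may assume positive. Let $Z\subset\mathbb K^b$ be the common kernel of all rows of the channels $j<i$, and put
$$\mathcal L=\{(c_{i,k}v)_{k\ge0}:v\in Z\}.$$
This space has dimension $\ell$ over $\mathbb K$. It suffices to show that no nonzero member vanishes on $S_i$. The chosen rows of channel $i$ are then independent modulo the earlier channels, and the lemma follows by induction on $i$.

*Step 1: shift invariance.* By (4), $c_{j,k+1}v=\tau\big(c_{j,k}\,\tau^{-1}(Mv)\big)$. For $j<i$, this shows that $v\in Z$ implies $\tau^{-1}(Mv)\in Z$. For $j=i$, it then gives
$$\sigma\mathcal L\subset\tau\mathcal L.\tag{10}$$

*Step 2: Taylor coefficients.* The $\mathbb C$-linear map $c\mapsto(c\circ g)M$ acts on rows truncated at any fixed degree. It is block triangular, with diagonal blocks $\mu^\alpha M(0)$, so its eigenvalues lie in $\Gamma$. Hence, for fixed $v\in\mathcal O^b$, each Taylor coefficient of $c_{i,k}v$ is a $\Gamma$-sequence in $k$. Its order may be much larger than $\ell$.

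*Step 3: initial terms.* Order the monomials by degree and then lexicographically. The *initial monomial* of a nonzero series is the least one that occurs. Let $\mathcal V\subset\mathbb K$ consist of $0$ and the fractions whose numerator has an initial monomial at least as large as that of the denominator. This is a valuation ring.

For $F\in\mathcal V$, take the coefficients of the denominator's initial monomial in the numerator and in the denominator, and let $\bar F$ be their ratio. The map $F\mapsto\bar F$ is a ring homomorphism to $\mathbb C$. Since $\tau z^\alpha=\mu^\alpha z^\alpha+$ terms of higher degree, $\tau$ preserves initial monomials, and
$$\overline{\tau F}=\bar F\qquad(F\in\mathcal V).\tag{11}$$

Choose a basis of $\mathcal L$ arising from vectors in $Z\cap\mathcal O^b$. Make it the columns of a matrix $W$ with rows indexed by time. Choose a set $T$ of $\ell$ times whose minor $\det W_T$ has the least initial monomial among all nonzero maximal minors, and put $U=WW_T^{-1}$.

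By Cramer's rule, the entries of $U$ lie in $\mathcal V$. Each column has the form $(c_{i,k}v)_k/\det W_T$ with $v\in\mathcal O^b$. By Step 2, the columns of $\bar U$ are $\Gamma$-sequences. They are independent, because $\bar U_T=I$.

*Step 4: reduction of the order.* By (10), $\sigma U=(\tau U)Q$ for some $\ell\times\ell$ matrix $Q$. The rows in $T$ give $Q=(\sigma U)_T$, so $Q$ has entries in $\mathcal V$. By (11),
$$\sigma\bar U=\bar U\bar Q .$$
Some polynomial in $\sigma$ with roots in $\Gamma$ annihilates $\bar U$. The same polynomial annihilates $\bar Q$, so the eigenvalues of $\bar Q$ lie in $\Gamma$. By the Cayley–Hamilton theorem, every combination of the columns of $\bar U$ is a $\Gamma$-sequence of order $\ell$.

Since $\Gamma$ is alias-free, $\det\bar U_{S_i}\ne0$. Therefore $\det U_{S_i}\ne0$, as required. ∎

## Appendix C: Proof of Lemma 3

(a) Near a nonresonant weight, only finitely many $\alpha$ can satisfy $|\mu^\alpha|\ge\min_j|\mu_j|$. So nonresonance is an open condition.

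By Poincaré's theorem, a holomorphic germ with nonresonant eigenvalues in the punctured unit disc is holomorphically conjugate to its linear part (Arnold 1988). The usual construction is holomorphic in $\omega$. One diagonalizes $A_c$ and removes the nonlinear terms up to a degree $\ell$, dividing only by the numbers $\mu^\alpha-\mu_j$. If $\max_j|\mu_j|^{\ell+1}<\min_j|\mu_j|$, the maps $\mu^{-k}g_\omega^k$ then converge to the conjugacy, locally uniformly in $(\omega,x)$.

Let $\Psi_\omega$ be the inverse conjugacy, and put $\Xi_\omega=(\Psi_\omega,\pi_\omega\circ\Psi_\omega)$. For large $k_0$, the choice $z=\mu^{-k_0}\Psi_\omega^{-1}(x_{k_0})$ gives (5).

(b) The first two properties follow from Lemma 1 and analyticity. The function $\det DG^k$ equals $(\det A_c)^k$ at $x_0=0$, so it is not identically zero. Where all these determinants are nonzero, $(\omega,z)$ are local coordinates. Hence $\{z_j=0\}$ is null.

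(c) For large $k_0$, the meromorphic function $\sum_ja_j\nu_j^{k_0}/(1-\nu_jw)$ has zero Taylor series at $w=0$. All its residues therefore vanish. ∎

## Appendix D: Proof of Lemma 4

*Step 1: a zero count.* Fix finitely many distinct rates $\nu>0$. To each rate attach either the single model function $\nu^se^{\varepsilon s}$, or the ordered pair
$$\nu^s,\qquad \nu^s\,\frac{e^{\varepsilon s}-1}{\varepsilon},$$
where the fraction means $s$ when $\varepsilon=0$. Each rate has its own $\varepsilon$. Suppose that there are $L$ models in all. Perturb each by a real function whose derivatives of orders $0,\dots,L-1$ are at most $C\nu^se^{-\delta s}$ in modulus for $s\ge s_0$, where $\delta>0$.

We claim that there are $\varepsilon_0>0$ and $t_0$, depending only on the rates and on $L,C,\delta,s_0$, with the following property. If all $|\varepsilon|\le\varepsilon_0$, each nontrivial combination of the perturbed functions has at most $L-1$ zeros in $[t_0,\infty)$.

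The first $\ell$ models solve a linear differential equation of order $\ell$ with constant coefficients. Their Wronskian at $s=0$ is continuous in the $\varepsilon$'s and nonzero when these vanish. By Abel's formula, its modulus at $s$ is at least a positive constant times $\Pi^se^{-L\varepsilon_0s}$, where $\Pi$ is the product of their rates. The perturbation changes it by $O(s^L\Pi^se^{(L\varepsilon_0-\delta)s})$. For small $\varepsilon_0$ and large $t_0$, none of these $L$ Wronskians vanishes on $[t_0,\infty)$. By the generalized Rolle theorem (Pólya 1922), this gives the claimed bound.

*Step 2: the choice of $\theta$.* On $\Omega_+$, order the poles as $\mu_1>\dots>\mu_n$. Scale the modal coordinates so that $h(\Xi_\omega(w))=\sum_{\alpha\ne0}c_\alpha(\omega)w^\alpha$ with $c_{e_j}=1$. At late integer times, the record equals
$$y(s;\omega,z)=\sum_{\alpha\ne0}c_\alpha(\omega)\,z^\alpha\mu(\omega)^{\alpha s}.\tag{12}$$
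Put $\gamma_{e_j}=\log\mu_j$, and $\gamma_\alpha=c_\alpha$ for $|\alpha|\ge2$. These functions are real analytic on $\Omega_+$. By the construction in Appendix C, they are locally quotients of analytic functions on the connected set $\Omega$. For almost every $\omega$, every finite family of them therefore has two properties.

- (G1) If their differentials are dependent at $\omega$, they are dependent throughout $\Omega_+$.
- (G2) If their differentials are independent at $\omega$, they are independent at every point of $\Omega_+$ where the family takes the same values.

The first follows from analyticity, and the second from Sard's theorem.

Fix $\theta\in\Theta_1\cap\Theta_+$ with such a weight, and let $\mu,z,c_\alpha$ denote its values. Order the multi-indices by decreasing $\mu^\alpha$; there are no ties. List the *data* $\gamma_\alpha$ in this order, and insert $z_j$, with index $e_j$, directly after $\gamma_{e_j}$. The term of (12) with index $\alpha$ depends only on data with index $\alpha$ or earlier. Call $\gamma_\alpha$ *essential* if its differential at $\omega$ is not in the span of the earlier ones. At most $r-1$ are essential.

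By compactness, it suffices to find $t_0$ for all $\tilde\theta$ near a given $\theta^*\in\mathcal K$. Stars denote values at $\theta^*$.

*Step 3: the first disagreement.* If all data of $\theta^*$ and $\theta$ agree, call all of them *matched*. Otherwise, let $\beta$ be the index of the first datum that differs, and let $e_1,\dots,e_i$ be the unit indices that precede $\beta$. With $\mu^*_{n+1}=0$, put
$$\nu=\max\{\mu^\beta,\mu^*_{i+1}\},\qquad\mathcal A=\{\alpha:\mu^\alpha>\nu\}.$$
An index whose rate exceeds $\nu$ at either point involves only the first $i$ modes, whose poles agree. So $\mathcal A$ is also the set of indices with $(\mu^*)^\alpha>\nu$, and the rates agree on it. It contains $e_1,\dots,e_i$. By nonresonance at both points, exactly one of the following holds.

1. $\mu^*_{i+1}>\mu^\beta$. Only $\theta^*$ has an index of rate $\nu$, namely $e_{i+1}$.
2. $\mu^*_{i+1}<\mu^\beta$ and $\beta=e_{i+1}$. Only $\theta$ has an index of rate $\nu$, namely $\beta$.
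3. $\mu^*_{i+1}<\mu^\beta$ and $|\beta|\ge2$. At both points the only index of rate $\nu$ is $\beta$, and $c^*_\beta\ne c_\beta$.
4. $\mu^*_{i+1}=\mu^\beta$. At both points the only index of rate $\nu$ is $\beta=e_{i+1}$, and $z^*_{i+1}\ne z_{i+1}$.

Call the data with indices in $\mathcal A$ matched, together with $\gamma_{e_{i+1}}$ in case 4. The matched data form an initial segment of the list and agree at $\theta$ and $\theta^*$.

*Step 4: resetting the matched data.* By (G2), the matched essential functions are part of a coordinate system near $\omega^*$. Add $z_1,\dots,z_n$, and work in a small coordinate box around $(\omega^*,z^*)$. By (G1), every other matched $\gamma_\alpha$ depends, on this box, only on earlier essential coordinates.

Start from $(\tilde\omega,\tilde z)$. Reset the matched essential coordinates and the matched amplitudes to their true values, one at a time and in the order of the list. This takes at most $(r-1)+n=N$ moves.

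During a move with index $\alpha$, all earlier data are fixed at their true values, so the earlier terms of (12) do not change. If the coordinate has excess $\varepsilon$ over its true value, the term with index $\alpha$ decreases by
$$\varepsilon\tilde z_j\,\mu_j^s\,\frac{e^{\varepsilon s}-1}{\varepsilon},\qquad\varepsilon\,\mu_j^s,\qquad\text{or}\qquad\varepsilon z^\alpha\mu^{\alpha s},$$
according to whether the coordinate is $\gamma_{e_j}$, $z_j$ or $c_\alpha$.

At $\theta^*$, all later indices have rates smaller than $\mu^\alpha$. On a small complex neighborhood, and for $|\operatorname{Im}s|\le1$ with $\operatorname{Re}s$ large, the sum of their terms is therefore $O(|\mu^{\alpha s}e^{-\delta s}|)$ for some $\delta>0$. By Cauchy's estimates, the move changes this sum, and any fixed number of its derivatives in $s$, by $O(|\varepsilon|\mu^{\alpha s}e^{-\delta s})$. The factors $\tilde z_j$ and $z^\alpha$ are bounded away from zero. So each move contributes a multiple of one perturbed model from Step 1, with uniform constants.

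*Step 5: the remainder.* If all data were matched, the series now equals that of $\theta$. Otherwise the terms with indices in $\mathcal A$ cancel. Let hats denote the values after the moves. In cases 1–4 respectively, the remaining difference is
$$\hat z_{i+1}\hat\mu_{i+1}^s,\qquad-z_{i+1}\nu^s,\qquad(\hat c_\beta-c_\beta)z^\beta\nu^s,\qquad(\hat z_{i+1}-z_{i+1})\nu^s,$$
up to an error that is $O(\nu^se^{-\delta s})$ together with its derivatives. On a small box, the coefficient is bounded away from zero, and in case 1 the rate $\hat\mu_{i+1}$ is as close to $\nu$ as we wish. So the remainder is a multiple of one more perturbed model.

Each model arising from a move of $\gamma_{e_j}$ has its partner $\mu_j^s$, supplied by the move of $z_j$ or by the remainder in case 4. Hence $y(s;\tilde\omega,\tilde z)-y(s;\omega,z)$ is a combination of at most $N+1$ functions of the kind treated in Step 1. Shrink the box so that all $|\varepsilon|\le\varepsilon_0$. The difference then either vanishes identically on $[t_0,\infty)$ or has at most $N$ zeros there. ∎
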